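# Forest-CaLM: Sharp Counterfactual Coverage with Dependent Exogenous Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of simulators covers a counterfactual query if the true answer falls within the range of its members' answers. The coverage theorem for CaLM, like the results on canonical and neural causal models behind it, assumes that all confounding comes from mutually independent latent roots. The independences of a causal diagram do not imply this. Without it, an exactly fitted CaLM class can report $[0,0]$ for a counterfactual of probability $1$.

We remove the assumption. For exogenous variables subject to any list of marginal independences, our simulator class Forest-CaLM attains the sharp interval for every query. The CaLM theorem is the special case of mutual independence. We also prove that the construction is forced: a wiring of independent roots gives coverage if and only if it supports an elimination forest. Every other wiring can fail to fit the data or incur coverage error arbitrarily close to $1$. For a causal diagram, the least number of mechanisms that must share a root is therefore the treedepth of the bidirected graph. Finally, we characterize the diagrams on which unmodified CaLM stays sharp whenever it fits the data.

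## 1 Introduction

Observational data rarely determine a counterfactual, so a class of simulators is judged by the interval that its fitted members span. CaLM (Anonymous, 2026) builds a causal diagram into the attention mask of a Transformer. Its main theorem (Thm. 6 there) says that the fitted class spans exactly the values attained by structural causal models (SCMs) that match the diagram and the data.

That theorem assumes that the true exogenous variables consist of independent roots, one for each clique of bidirected edges. Canonical causal models (Zhang et al., 2022), neural causal models (Xia et al., 2023) and later neural bounding methods (Tan et al., 2024; Zhu et al., 2026) also assume independent roots. The general definition of an SCM, including Def. 2 of the CaLM paper, allows exogenous variables that are simply dependent, and Zhao (2025) argues that bidirected edges should be read this way by default. The two readings are known to allow different observational laws. They can also disagree when the observational fit is perfect.

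**Example 1.** Two drivers receive warnings $Z_1$ and $Z_2$. If both warnings sound, an override $Z_3$ cancels the first driver's maneuver $Z_4$. The second driver's maneuver is $Z_5$. The diagram is

$$Z_1\to Z_3\leftarrow Z_2,\qquad Z_3\to Z_4,\qquad Z_1\leftrightarrow Z_4\leftrightarrow Z_5\leftrightarrow Z_2 .$$

Let $U_1,U_2,U_4$ be independent fair bits and $U_5=U_4\oplus U_1U_2$. This is the correlation of Popescu & Rohrlich (1994), and it satisfies every independence in the diagram. Set

$$Z_1=U_1,\quad Z_2=U_2,\quad Z_3=Z_1Z_2,\quad Z_4=(1-Z_3)U_4,\quad Z_5=U_5 .$$

After observing $\mathbf Z=(1,1,1,0,0)$, we ask whether the first driver would have maneuvered without the override. The true probability is $1$. CaLM can fit the observational law exactly, but every fitted CaLM simulator answers $0$ (App. A.1). □

How must a simulator be built to retain coverage when the exogenous variables are dependent? Our contributions are as follows.

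1. We construct Forest-CaLM (Def. 6) and prove that it attains the sharp interval under any list of marginal independences (Thm. 7). This contains the CaLM theorem as a special case.
2. We prove a matching converse for all wirings of independent roots (Thm. 8) and determine the least amount of sharing that coverage requires (Cor. 9).
3. We characterize the diagrams on which CaLM itself remains sharp without the independent-root assumption (Thm. 4).

## 2 Structural Causal Models and Counterfactual Simulations

Let $V=\{1,\dots,L\}$. The variables $\mathbf Z=(Z_1,\dots,Z_L)$ have finite domains, and each $Z_j$ has a fixed set $\mathbf{Pa}_j$ of parents among the earlier variables. The bidirected edges of a diagram form a graph $B$ on $V$.

**Definition 2 (Exogenous design).** A *design* $\mathfrak D$ consists of:

- a finite set $K$ of *factors*;
- a nonempty set $s(k)\subseteq V$ of *readers* for each factor, such that every $K_j=\{k:j\in s(k)\}$ is nonempty;
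- a symmetric relation of *separation* between disjoint subsets of $K$, preserved when either set is replaced by a subset.

An SCM *conforms* to $\mathfrak D$ if $Z_j=f_j(\mathbf{Pa}_j,U_{K_j})$ for finite-valued random variables $(U_k)_{k\in K}$ satisfying

$$U_A\perp\!\!\!\perp U_{A'}\quad\text{whenever $A$ and $A'$ are separated.}\tag{1}$$

We write $\Omega(\mathfrak D,P^*)$ for the conforming SCMs with observational law $P^*$. A nonempty set of factors is *connected* if it is not the union of two nonempty separated sets. □

A diagram gives rise to three designs.

- In the **root design**, there is one factor for each maximal clique of $B$, read by that clique, and all disjoint sets are separated. This is the assumption of CaLM.
- In the **diagram design**, $K=V$ and $s(j)=\{j\}$, and disjoint sets are separated when no edge of $B$ joins them. This is the Markov property of Richardson (2003), imposed on the exogenous variables as in Zhao (2025). Connectedness then has its usual meaning in $B$.
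- In the **pairwise design**, again $K=V$ and $s(j)=\{j\}$, but the only nonempty separated sets are nonadjacent singletons.

**Counterfactuals.** The *response* of $Z_j$ is the random function $R_j=f_j(\cdot,U_{K_j})$ (Balke & Pearl, 1994). It takes finitely many values, and $R=(R_1,\dots,R_L)$ determines all factual and potential outcomes. A *query* $Q$ is an event determined by $R$, possibly conditioned on a second such event. Queries thus include the conjunctions of potential outcomes considered by CaLM, together with their Boolean combinations. A conditional query is evaluated only in models where its condition has positive probability.

In the three designs above, finite factors lose no response laws. For the root design, this is the canonical representation theorem: an SCM with independent roots and finite endogenous domains has the same counterfactual distributions as one with the same structure and finite roots (Zhang et al., 2022, Thm. 2.4). For the other two designs, replace $U_j$ by $R_j$, which preserves (1).

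### 2.1 Counterfactual Simulators

A *wiring* $\mathcal H$ is a family of nonempty subsets of $V$, called *scopes*, whose union is $V$. Its *fan-out* is the size of its largest scope. An *$\mathcal H$-simulator* draws independent finite roots $(W_e)_{e\in\mathcal H}$ and computes $Z_j$ as a function of $\mathbf{Pa}_j$ and $(W_e)_{e\ni j}$. Any further independent root whose scope lies inside $e$ can be merged into $W_e$. CaLM uses the *clique wiring*, whose scopes are the maximal cliques of $B$.

We use two facts about the masked Transformer (Anonymous, 2026, Prop. 8 and Lemma 10). Its output for $Z_j$ depends only on the inputs assigned to $j$. With sufficient capacity, it can realize any family of functions of these finite inputs. Both facts apply to every wiring, because a root can be treated as an additional parentless token. Hence the $\mathcal H$-simulators are exactly the models that the architecture realizes with wiring $\mathcal H$. We write $\Omega_{\mathcal H}(P^*)$ for those with observational law $P^*$, and $\Omega_{\rm CaLM}(P^*)$ when $\mathcal H$ is the clique wiring.

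**Definition 3 (Counterfactual coverage, after Anonymous, 2026).** For a nonempty class $\Omega$ of models, put

$$\mathcal I_Q(\Omega)=\Big[\inf_{\mathcal S\in\Omega}P^{\mathcal S}(Q),\ \sup_{\mathcal S\in\Omega}P^{\mathcal S}(Q)\Big].$$

The *coverage error* is the distance from the true value $P^{\mathcal M^*}(Q)$ to this interval. A wiring $\mathcal H$ *covers* a design if, for all finite domains and every conforming $\mathcal M^*$ with observational law $P^*$, the class $\Omega_{\mathcal H}(P^*)$ is nonempty and has error zero for every query. □

In this notation, the CaLM theorem states that $\mathcal I_Q(\Omega_{\rm CaLM}(P^*))=\mathcal I_Q(\Omega(\mathfrak D,P^*))$ for the root design. Our first result determines when this identity extends to the diagram design. The *bull* is a four-vertex path together with a fifth vertex adjacent to exactly its two middle vertices. Call a vertex *exposed* if it lies in an induced four-vertex path, four-cycle or bull of $B$.

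**Theorem 4 (Exact range of CaLM).** *Let $\mathfrak D$ be the diagram design.*

*(a) If no exposed vertex has a parent, then for all finite domains, every $P^*$ that CaLM can fit, and every query $Q$,*

$$\mathcal I_Q(\Omega_{\rm CaLM}(P^*))=\mathcal I_Q(\Omega(\mathfrak D,P^*)).$$

*(b) If some exposed vertex has a parent, then for every $\epsilon>0$ there are finite domains, a conforming $\mathcal M^*$ with uniform observational law $P^*$, and a query $Q$ such that*

$$P^{\mathcal M^*}(Q)=1,\qquad \mathcal I_Q(\Omega_{\rm CaLM}(P^*))\subseteq[0,\epsilon].\qquad\square$$

The proof is in App. A.4. The observational law in (b) is strictly positive and is fitted exactly, so no check of fit can reveal the failure.

## 3 Causal Modeling with Elimination Forests

**Encoding the exogenous design.** A factor can depend arbitrarily on other factors if its readers are able to recompute them. Separated groups of factors need no shared randomness. Alternating these two observations gives the following structure.

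**Definition 5 (Elimination forest).** Elimination forests of a set $A\subseteq K$ are defined recursively. The empty set has the empty forest.

1. If $A$ is connected, choose $k\in A$ and place it above an elimination forest of $A\setminus\{k\}$.
2. If $A$ is nonempty and not connected, split it into two nonempty separated sets and take the disjoint union of an elimination forest of each.

For an elimination forest $F$ of $K$, let $D_k$ be the set of factors strictly below $k$. Let $\mathrm{up}(k)$ consist of $k$ and the factors above it, and put

$$\sigma_F(k)=\bigcup_{l\in\mathrm{up}(k)}s(l).$$

A wiring *supports* $F$ if each $\sigma_F(k)$ is contained in one of its scopes. □

In the diagram design, the least possible depth $\max_k|\mathrm{up}(k)|$ is the *treedepth* of $B$, by its usual recursive definition (Nešetřil & Ossona de Mendez, 2012, Ch. 6).

**Definition 6 (Forest-CaLM).** Fix an elimination forest $F$ of $K$. A simulator is specified by finite sets $\mathcal U_k$, functions $f_j(\mathbf{pa}_j,u_{K_j})$, and arbitrary real arrays $\theta_k(u_k\mid u_{D_k})$.

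1. **Kernels.** Process the factors from the bottom up. Let $\mathcal K_k$ be the set of stochastic kernels $\kappa$ for which the law
$$\kappa(u_k\mid u_{D_k})\prod_{l\in D_k}\kappa_l(u_l\mid u_{D_l})$$
satisfies (1) for subsets of $D_k\cup\{k\}$. Let $\kappa_k$ be the Euclidean projection of $\theta_k$ onto $\mathcal K_k$.
2. **Roots.** Draw independent random tables $W_k:\prod_{l\in D_k}\mathcal U_l\to\mathcal U_k$, with independent entries $W_k(u)\sim\kappa_k(\cdot\mid u)$. The root $W_k$ has scope $\sigma_F(k)$.
3. **Mechanisms.** Define $U_k=W_k(U_{D_k})$ from the bottom up. Position $j$ outputs $f_j(\mathbf{Pa}_j,U_{K_j})$. □

Each $\mathcal K_k$ is a nonempty convex polytope (App. A.5), so the projections are well defined. A reader of $k$ receives $W_l$ for every $l\in D_k\cup\{k\}$, so it can compute $U_k$. Forest-CaLM is therefore a masked Transformer with independent roots, and CaLM's procedure for counterfactual inference applies to it unchanged.

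**Counterfactual coverage.** Let $\Omega_F(P^*)$ be the class of Forest-CaLM simulators with observational law $P^*$.

**Theorem 7 (Counterfactual coverage of Forest-CaLM).** *Fix finite endogenous domains, a design $\mathfrak D$ and an elimination forest $F$, and allow sufficient Transformer capacity. The response laws of Forest-CaLM simulators are exactly those of the SCMs that conform to $\mathfrak D$. Hence, whenever $\Omega(\mathfrak D,P^*)$ is nonempty, every query satisfies*

$$\mathcal I_Q(\Omega_F(P^*))=\Big[\inf_{\mathcal M\in\Omega(\mathfrak D,P^*)}P^{\mathcal M}(Q),\ \sup_{\mathcal M\in\Omega(\mathfrak D,P^*)}P^{\mathcal M}(Q)\Big].\tag{2}$$

*This is the shortest closed interval that covers every true SCM in $\Omega(\mathfrak D,P^*)$. In the diagram and pairwise designs, one choice of Transformer weights serves all $P^*$ and $Q$, and only the laws of the roots vary.* □

The proof is in App. A.5. In the root design the forest has no edges, Forest-CaLM is CaLM, and (2) is the CaLM theorem. In the diagram and pairwise designs, (2) assumes nothing about the exogenous variables beyond the stated independences.

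**Necessity of the forest.** One might hope that a less direct encoding could share roots among fewer mechanisms. The next theorem rules this out for every capacity and every root cardinality. Write $D_{\rm TV}$ for total variation distance.

**Theorem 8 (Limitation of all other wirings).** *Fix the directed edges, a design and $\epsilon>0$. There are finite domains, a conforming $\mathcal M^*$ with observational law $P^*$, and a query $Q$ with $P^{\mathcal M^*}(Q)=1$, such that every simulator $\mathcal S$ whose wiring supports no elimination forest satisfies*

$$P^{\mathcal S}(Q)\le\epsilon+D_{\rm TV}\big(P^{\mathcal S}(\mathbf Z),P^*\big).\tag{3}$$

*If $Z_1$ is the only parentless variable, then $Z_1,\dots,Z_L$ are independent under $P^*$. In that case every such wiring fits $P^*$ exactly and has coverage error at least $1-\epsilon$.* □

The same SCM and query defeat all of these wirings, so taking their union does not help. By (3), neither does allowing a small error in the observational fit.

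**Corollary 9 (Optimal wirings).**

*(a) A wiring covers a design if and only if it supports an elimination forest.*

*(b) The least fan-out of a covering wiring is $\min_F\max_k|\sigma_F(k)|$. In the diagram design, this is the treedepth of $B$.*

*(c) In the diagram design, there is a covering wiring all of whose simulators have conforming response laws if and only if $B$ has no induced four-vertex path or four-cycle.* □

Both proofs are in App. A.6. Part (c) explains the projection in Def. 6: on other graphs, no wiring alone can both cover the design and enforce it.

**Single-intervention queries.** The query in Thm. 8 is a Boolean combination of potential outcomes. Once a treatment and an outcome are added, each inadequate wiring also fails on an ordinary intervention.

Given $B$ and $\mathcal H$, form a diagram on $(X,Z_1,\dots,Z_L,Y)$ with binary $X$ and $Y$. Its edges are those of $B$, together with $X\leftrightarrow Z_j$ and $X\to Z_j\to Y$ for all $j$. Put

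$$\mathcal H^+=\{e\cup\{X\}:e\in\mathcal H\}\cup\{\{Y\}\}.$$

If $\mathcal H$ is the clique wiring of $B$, then $\mathcal H^+$ is the clique wiring of the new diagram.

**Proposition 10 (Failure with zero width).** *Use the diagram designs, and suppose that $\mathcal H$ supports no elimination forest. For every $\epsilon\in(0,1)$, there are finite domains and a conforming $\mathcal M^*$ on the new diagram such that $\Omega_{\mathcal H^+}(P^*)$ is nonempty, $P^*(X=0)\ge1-\epsilon$, and the following hold.*

*(a) Given any complete factual trajectory with $X=0$ and positive probability, the event $Y_{X=1}=1$ has probability $1$ in $\mathcal M^*$ and $0$ in every fitted simulator.*

*(b) All fitted simulators agree on $P(Y_{X=1}=1)$, and they underestimate it by at least $1-\epsilon$.* □

The proof is in App. A.7.

## 4 Consequences for Sequence Models

The table applies Thm. 4 and Cor. 9 to the diagram design when every token after the first has a parent.

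| Bidirected graph | CaLM fan-out | Least covering fan-out | Is CaLM sharp whenever it fits? |
|---|---|---|---|
| Disjoint cliques, the largest of size $c$ | $c$ | $c$ | Yes |
| Path on $L\ge4$ tokens | $2$ | $\lceil\log_2(L+1)\rceil$ | No |
| Cycle on $L\ge4$ tokens | $2$ | $1+\lceil\log_2L\rceil$ | No |

Deleting a vertex from a path leaves at most two subpaths. Depth $d$ therefore handles at most $2^d-1$ vertices, and deleting midpoints attains this. Deleting a vertex from a cycle leaves a path.

**Noise correlated between consecutive tokens.** On the path $1,\dots,L$, the top vertex of a supported forest shares a scope with each endpoint. Some root must therefore reach two positions at least $\lfloor L/2\rfloor$ apart. No fixed window gives coverage at all lengths, although a logarithmic number of readers per root suffices.

**Dependent personas.** Suppose that $n$ drivers travel in a line, and each has a persona read by that driver's $m$ actions. Two groups of personas are independent when no member of one is next to a member of the other. The least covering fan-out is then exactly $m\lceil\log_2(n+1)\rceil$.

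**Pairwise independence.** In the pairwise design, every set of at least three factors is connected. Unless $B$ is complete, the least covering fan-out is $L-1$.

## 5 Conclusion

Sharp counterfactual coverage does not require the true confounders to be independent. It requires the simulator's roots to be wired along an elimination forest, and Forest-CaLM attains it with any such forest. Under the diagram design, the original architecture stays sharp on every law it can fit exactly when no exposed vertex has a parent.

**Limitations.** These are population results, and the tables and projections in Def. 6 can be very large. We make no claim about efficient training. Weaker assumptions can give wider sharp intervals, as Example 1 shows.

The converse results choose large token domains. On a fixed diagram they use Boolean queries, and we do not classify the diagrams on which conjunctive queries alone are covered. Designs describe only marginal independences. Outside the three designs of Sec. 2, finiteness of the factors is an assumption.

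# Appendix

## A Proofs

### A.1 The Five-Variable Example

Take $U_3$ to be constant. The required independences all follow from $(U_1,U_4)\perp\!\!\!\perp U_2$ and $U_1\perp\!\!\!\perp(U_5,U_2)$. These hold because both triples are uniform. The evidence has probability $1/8$ and implies $U_1=U_2=1$ and $U_5=0$. Thus $U_4=1$, and the true answer is $1$.

Replacing $U_5$ by $U_4$ gives a CaLM simulator with the same observational law. Now take any fitted CaLM simulator. Let $r,t,v$ denote positive-probability values of its roots on $\{1,4\}$, $\{4,5\}$ and $\{5,2\}$, respectively. Let $\alpha(r,t)$ be the response of $Z_4$ to $Z_3=0$, and let $\beta(t,v)$ be the value of $Z_5$.

Exact fit gives $\alpha(r,t)=\beta(t,v)$ whenever $Z_1(r)Z_2(v)=0$. Choose $r',v'$ with $Z_1(r')=Z_2(v')=0$. Then for all $r,t,v$,

$$\alpha(r,t)=\beta(t,v')=\alpha(r',t)=\beta(t,v).$$

The counterfactual maneuver therefore equals $Z_5$ almost surely, and the simulator answers $0$. □

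### A.2 Parity Tests

Fix a design, a family $\mathcal C$ of connected sets of size at least two, and an integer $q\ge\max\{2,|K|^2\}$. Put

$$\rho=|K|/\sqrt q,\qquad M=2^{2^L},\qquad\gamma_q=\rho+\rho^{1/M}.$$

Then $\rho\le1$, and $\gamma_q\to0$ as $q\to\infty$.

For $C\in\mathcal C$, let $E_C$ be the vector space over $\mathbb F_2$ with basis $\{\chi_c:c\in\mathbb Z_q^C\}$. Draw independent uniform *settings* $x_k\in\mathbb Z_q$ for $k\in K$. Given the settings, and independently for each $C\in\mathcal C$, draw *shares* $(a_{C,k})_{k\in C}$ in $E_C$ uniformly subject to

$$\sum_{k\in C}a_{C,k}=\chi_{x_C}.\tag{4}$$

Put $\xi_k=(x_k,(a_{C,k})_{C\ni k})$, and let $\nu^*$ be the law of $\xi$.

**Lemma 11 (Independence).** *For $A\subseteq K$, the joint mass function of all the settings and the shares held by $A$ is proportional to the indicator that (4) holds for every $C\in\mathcal C$ contained in $A$. In particular, $\xi$ satisfies (1).* □

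*Proof.* Given $x$, any proper subset of the shares of $C$ is uniform. A set $C\not\subseteq A$ therefore contributes a constant to the mass function. A set $C\subseteq A$ contributes a constant times the indicator of (4). This proves the first claim.

Let $A$ and $A'$ be separated. A connected set $C\subseteq A\cup A'$ lies in one of them, since otherwise $C\cap A$ and $C\cap A'$ would split it. By the first claim, the mass function of $(\xi_A,\xi_{A'})$ is a function of $\xi_A$ times a function of $\xi_{A'}$. □

We next consider how independent roots might imitate $\xi$. Fix a wiring $\mathcal H$. Suppose that each position $j$ *reports* a value of $\xi_k$ for every $k\in K_j$, as a function of the roots it reads. For each $k$, fix a designated reader $j(k)\in s(k)$, and let $x_k(w)$ be the setting that this reader reports at the root assignment $w$.

An assignment $w$ *passes* if all readers of each factor $k$ report the same value $\xi_k(w)$, and these values satisfy (4) for every $C\in\mathcal C$.

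Given assignments $w^0,w^1$ and a set $T\subseteq\mathcal H$, let $w^T$ agree with $w^1$ on the scopes in $T$ and with $w^0$ on the others. The pair $(w^0,w^1)$ is a *cube* if every $w^T$ passes and $x_k(w^0)\ne x_k(w^1)$ for every $k$.

**Lemma 12 (Passing without a cube is unlikely).** *If there is no cube, then some set $\Lambda\subseteq\mathbb Z_q^K$ of uniform measure at least $1-\rho$ satisfies*

$$P\big(W\text{ passes and }x(W)\in\Lambda\big)\le\rho^{1/M}.\qquad\square$$

*Proof.* Let $\Lambda$ consist of the vectors $c$ with $P(x_k(W)=c_k)\le q^{-1/2}$ for all $k$. For each $k$, fewer than $\sqrt q$ values violate this inequality. Hence $\Lambda$ has uniform measure at least $1-\rho$.

Let $g$ be the indicator of the event in the statement. Let $W^0,W^1$ be independent copies of the roots, and list the scopes as $e_1,\dots,e_h$, where $h\le2^L$. Define

$$\beta_i=\mathbb E\prod_{T\subseteq\{e_1,\dots,e_i\}}g(W^T),\qquad 0\le i\le h .$$

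Condition on all coordinates except $W^0_{e_{i+1}}$ and $W^1_{e_{i+1}}$. In the product defining $\beta_{i+1}$, the terms with $e_{i+1}\notin T$ and those with $e_{i+1}\in T$ then form two independent copies of the product defining $\beta_i$. Jensen's inequality gives $\beta_{i+1}\ge\beta_i^2$, so $\beta_h\ge\beta_0^{2^h}$.

If the product defining $\beta_h$ equals one, then $x(W^0)\in\Lambda$ and every $W^T$ passes. Since there is no cube, $x_k(W^1)=x_k(W^0)$ for some $k$. Given $W^0$ with $x(W^0)\in\Lambda$, this has probability at most $|K|q^{-1/2}=\rho$. Thus $\beta_h\le\rho$, and $\beta_0\le\rho^{2^{-h}}\le\rho^{1/M}$. □

Now fix a cube. A scope $e$ *serves* a factor $k$ if $s(k)\subseteq e$. A set $T\subseteq\mathcal H$ *moves* $A\subseteq K$ if $x_k(w^T)\ne x_k(w^\varnothing)$ for every $k\in A$. By the definition of a cube, $\mathcal H$ moves $K$.

**Lemma 13 (A factor served by all relevant scopes).**

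*(a) If $T$ moves $A$, then every $k\in A$ is served by some scope in $T$.*

*(b) Let $C$ be a singleton or a member of $\mathcal C$. If $T$ moves $C$, then there are $k\in C$ and $T'\subseteq T$ such that $T'$ moves $C$ and every scope in $T'$ serves $k$.* □

*Proof.* Suppose that $e$ does not serve $k$. Then some reader of $k$ does not read $W_e$. All readers agree throughout the cube, so

$$\xi_k(w^{J})=\xi_k(w^{J\triangle\{e\}})\qquad\text{for all }J\subseteq\mathcal H.\tag{5}$$

If no scope in $T$ served $k$, removing them one at a time would give $x_k(w^T)=x_k(w^\varnothing)$. This proves (a).

For (b), choose $T'\subseteq T$ minimal under inclusion among the sets that move $C$. If $C=\{k\}$, then minimality and (5) show that every scope in $T'$ serves $k$.

Now let $C\in\mathcal C$, and put $c=x_C(w^{T'})$. No proper subset $J$ of $T'$ has $x_C(w^J)=c$, because such a set would move $C$. The coefficient of $\chi_c$ on the left of

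$$\sum_{J\subseteq T'}\chi_{x_C(w^J)}=\sum_{k\in C}\ \sum_{J\subseteq T'}a_{C,k}(w^J)$$

is therefore $1$. The identity itself holds by (4). Hence the inner sum is nonzero for some $k\in C$. If some $e\in T'$ did not serve this $k$, then by (5) the terms for $J$ and $J\triangle\{e\}$ would cancel in pairs over $\mathbb F_2$. So every scope in $T'$ serves $k$. □

### A.3 Hiding a Test in the Counterfactuals

Let $O$ be the set of parentless positions.

**Lemma 14 (Embedding).** *For every $\mathcal C$ and $q$ as above, there are finite domains, a conforming SCM $\mathcal M^*$ with observational law $P^*$, an event $Q$, and a rule that computes each position's report from its response, with the following properties.*

*(a) $P^{\mathcal M^*}(Q)=1$.*

*(b) Every simulator $\mathcal S$ whose reports admit no cube satisfies $P^{\mathcal S}(Q)\le\gamma_q+D_{\rm TV}(P^{\mathcal S}(\mathbf Z),P^*)$.*

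*(c) In $\mathcal M^*$, we have $Z_j=\xi_{K_j}$ for $j\in O$, and $Z_{V\setminus O}$ is uniform and independent of $Z_O$.* □

*Proof.* Choose the designated reader $j(k)$ in $O$ whenever $s(k)$ meets $O$. Give $Z_j$ the domain of $\xi_{K_j}$, namely the full product of its setting and share spaces. This is a finite abelian group with at least two elements. Call the coordinates $x_k$ with $j(k)=j$ the *open part* and the other coordinates the *closed part*, and write $\xi_{K_j}=(o_j,b_j)$ accordingly. The open parts of a trajectory together form a vector $o(\mathbf Z)\in\mathbb Z_q^K$.

For each $j\notin O$, fix distinct parent configurations $\pi_j^0$ and $\pi_j^1$. Let $m_j$ be a uniform mask for the closed part, independent of everything else. Define $\mathcal M^*$ by

$$Z_j=\begin{cases}(o_j,\ b_j),&j\in O,\\ \big(o_j,\ m_j+\mathbf 1\{\mathbf{Pa}_j=\pi_j^1\}\,b_j\big),&j\notin O.\end{cases}$$

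The factor $U_k$ holds $\xi_k$, and each mask $m_j$ is stored in one factor that $j$ reads. By Lemma 11 and the independence of the masks, $\mathcal M^*$ conforms.

In any model on these domains, a position $j\in O$ reports its value. A position $j\notin O$ reports the open part of $R_j(\pi_j^0)$ and the closed part of $R_j(\pi_j^1)-R_j(\pi_j^0)$. Let $Q$ be the event that the reports pass and that, for each $j$, the open part of $R_j(\mathbf{pa}_j)$ does not depend on $\mathbf{pa}_j$. In $\mathcal M^*$ the reports equal $\xi$, which proves (a).

For (b), take $\Lambda$ from Lemma 12. On $Q$ we have $x(W)=o(\mathbf Z)$, and under $P^*$ the vector $o(\mathbf Z)$ is uniform. Therefore

$$
\begin{aligned}
P^{\mathcal S}(Q)&\le P^{\mathcal S}\big(W\text{ passes},\ x(W)\in\Lambda\big)+P^{\mathcal S}\big(o(\mathbf Z)\notin\Lambda\big)\\
&\le\rho^{1/M}+\rho+D_{\rm TV}\big(P^{\mathcal S}(\mathbf Z),P^*\big).
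\end{aligned}
$$

For (c), put $A=\bigcup_{j\in O}K_j$, so that $Z_O$ is a function of $\xi_A$. The open parts outside $O$ are the settings $x_k$ with $k\notin A$. By Lemma 11, these are uniform given $\xi_A$. Given all of $\xi$, the map from the masks to the closed parts outside $O$ is a bijection, since it can be inverted in causal order. These closed parts are therefore uniform given $\xi$. □

Every wiring can fit a law under which the $Z_j$ are independent: store an independent draw of $Z_j$ in one root that $j$ reads.

### A.4 Exact Range of CaLM

A vertex of a graph is *universal* if it is adjacent to all the others.

**Lemma 15.** *In a finite connected graph with no universal vertex, every vertex lies in an induced four-vertex path, four-cycle or bull.* □

*Proof.* Write $N[\cdot]$ for closed neighborhoods. If $b$ and $c$ are adjacent, $a\in N[b]\setminus N[c]$ and $d\in N[c]\setminus N[b]$, then $a,b,c,d$ induce a path or a cycle.

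Suppose that $w$ lies in no induced four-vertex path or four-cycle. By the observation above, $N[w]$ is comparable under inclusion with the closed neighborhood of each of its neighbors. Choose $b$ with $N[b]$ maximal subject to $N[b]\supseteq N[w]$. Since $b$ is not universal, some vertex $d$ is at distance two from $b$. Let $c$ be a common neighbor of $b$ and $d$. Then $d\notin N[w]$, and hence $c\ne w$.

If $c\notin N[w]$, then $w,b,c,d$ is an induced path, which is excluded. So $c$ is adjacent to $w$. As $d\in N[c]\setminus N[w]$, comparability gives $N[w]\subseteq N[c]$. As $d\in N[c]\setminus N[b]$, maximality gives a vertex $a\in N[b]\setminus N[c]$. It follows that $a\notin N[w]$ and $b\ne w$.

If $a$ and $d$ were adjacent, then $w,b,a,d$ would be an induced path. Hence $a,b,c,d$ is an induced path, and $w$ is adjacent to exactly its two middle vertices. These five vertices induce a bull. □

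*Proof of Theorem 4.* **(a)** In a CaLM simulator, separated sets read disjoint families of roots. Its responses therefore satisfy (1), and taking $U_j=R_j$ gives a conforming SCM with the same response law.

Conversely, let $\mathcal M\in\Omega(\mathfrak D,P^*)$, and fix $\mathcal S_0\in\Omega_{\rm CaLM}(P^*)$. We show by induction on $|A|$ that the law of $R_A$ under $\mathcal M$ can be generated by independent finite roots whose scopes are cliques of $B[A]$. The empty set is trivial. Otherwise there are three cases.

- **$B[A]$ is disconnected.** Split $A$ into two nonempty separated sets. Their responses are independent, so we combine independent constructions for the two parts.
- **$B[A]$ has a universal vertex $v$.** Take the construction for $A\setminus\{v\}$ and add $v$ to every scope. The scopes remain cliques, and $v$ can now compute $R_{A\setminus\{v\}}$. A private random table lets it sample $R_v$ from the correct conditional law.
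- **$B[A]$ is connected and has no universal vertex.** By Lemma 15, every vertex of $A$ is exposed, and hence parentless. Thus $R_A=Z_A$ has the same law in $\mathcal M$ and in $\mathcal S_0$. Use the roots of $\mathcal S_0$, with their scopes intersected with $A$.

For $A=V$, merge each root into a maximal clique containing its scope. This gives a CaLM simulator with the response law of $\mathcal M$. The two fitted classes thus have the same response laws, and hence the same intervals.

**(b)** Let $C$ induce a four-vertex path, four-cycle or bull that contains a vertex with a parent. Apply Lemma 14 with $\mathcal C=\{C\}$ and $\gamma_q\le\epsilon$. Since $C\not\subseteq O$, Lemma 11 shows that $\xi_O$ is uniform. By Lemma 14(c), $P^*$ is uniform, so CaLM can fit it.

Suppose that the reports of some CaLM simulator admit a cube. Lemma 13(b), with $T=\mathcal H$, gives $k\in C$ and a family $T'$ that moves $C$ and whose scopes all contain $k$. By Lemma 13(a), each vertex of $C$ lies in a scope of $T'$. The scopes are cliques, so $k$ is universal in $B[C]$. None of the three graphs has a universal vertex. Hence there is no cube, and Lemma 14(b) completes the proof. □

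### A.5 Soundness and Expressiveness

*Proof of Theorem 7.* Call a law on the factors in $A$ *admissible* if it satisfies (1) for subsets of $A$. A product of admissible laws on disjoint sets $A_1$ and $A_2$ is admissible. Indeed, if $C$ and $C'$ are separated, then the four vectors indexed by $C\cap A_1$, $C'\cap A_1$, $C\cap A_2$ and $C'\cap A_2$ are mutually independent.

For each set $A$ that occurs in the recursive construction of $F$, put

$$p_A(u_A)=\prod_{l\in A}\kappa_l(u_l\mid u_{D_l}).$$

**Soundness.** We show along the recursion that $p_A$ is well defined and admissible. At a split, it is a product of two admissible laws.

Otherwise $A=D_k\cup\{k\}$, and $p_{D_k}$ is admissible by induction. Consider the law $p=\kappa\,p_{D_k}$. An independence that does not involve $k$ holds for every $\kappa$. For separated $C,C'\subseteq A$ with $k\in C$, the constraint is

$$p(u_C,u_{C'})=p(u_C)\,p(u_{C'}).$$

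Here $p(u_{C'})$ is a marginal of $p_{D_k}$ and does not depend on $\kappa$, while the other two probabilities are linear in $\kappa$. So $\mathcal K_k$ is a convex polytope. It is nonempty, because a kernel that ignores $u_{D_k}$ gives a product of admissible laws. The projection therefore exists, and $p_A$ is admissible.

In a bottom-up order, $W_k$ is independent of all the factors computed before $U_k$. Given those factors, $U_k$ has law $\kappa_k(\cdot\mid U_{D_k})$. Hence $U$ has law $p_K$, and the simulator has the response law of a conforming SCM.

**Expressiveness.** Take a conforming SCM with factor law $\mu$, and use its domains and functions. Set $\theta_k(u_k\mid u_{D_k})=\mu(u_k\mid u_{D_k})$, choosing any probability vector where the condition has probability zero. We show along the recursion that $p_A$ equals the marginal $\mu_A$.

At a split, this follows from (1). If $A=D_k\cup\{k\}$, then $\theta_k\,p_{D_k}=\mu_A$ by induction, and this law is admissible. Hence $\theta_k\in\mathcal K_k$ and $\kappa_k=\theta_k$. We conclude that $p_K=\mu$, so the response laws agree.

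**Coverage.** The response law determines the observational law and every query. The two fitted classes therefore attain the same query values, which gives (2). A closed interval that contains all of these values contains their infimum and supremum, so no shorter one has coverage.

In the diagram and pairwise designs, we may take $U_j=R_j$ and $f_j(\mathbf{pa}_j,r)=r(\mathbf{pa}_j)$ for every SCM. The root domains and the mechanisms are then fixed, and one Transformer realizes them for all $\theta$. □

### A.6 Necessity of Elimination Forests

*Proof of Theorem 8.* Let $\mathcal C$ contain all connected sets of size at least two, and apply Lemma 14 with $\gamma_q\le\epsilon$. This construction does not depend on the wiring. To prove (3), it suffices to show that if a simulator's reports admit a cube, then its wiring supports an elimination forest.

Fix a cube. We prove the following statement by induction on $|A|$.

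> If $T$ moves $A$, then $A$ has an elimination forest in which, for every $l\in A$, a single scope of $T$ serves all members of $\mathrm{up}(l)$.

The empty set is trivial. If $A$ is nonempty and not connected, split it into two nonempty separated sets. The family $T$ moves both, so we take the union of their forests.

If $A$ is connected, Lemma 13(b) gives $k\in A$ and $T'\subseteq T$ such that $T'$ moves $A$ and all its scopes serve $k$. Apply the induction hypothesis to $T'$ and $A\setminus\{k\}$, and place $k$ above the resulting forest. For $l\ne k$, the scope of $T'$ that served the old set $\mathrm{up}(l)$ also serves $k$. For $l=k$, any scope of $T'$ will do, and one exists by Lemma 13(a). This completes the induction.

Taking $A=K$ and $T=\mathcal H$ gives a forest that $\mathcal H$ supports, which proves (3). If $O=\{1\}$, then Lemma 14(c) shows that the variables are independent under $P^*$, so every wiring fits $P^*$. □

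*Proof of Corollary 9.* **(a)** If $\mathcal H$ supports $F$, merge each root $W_k$ into a scope containing $\sigma_F(k)$. Every Forest-CaLM simulator then becomes an $\mathcal H$-simulator, and Thm. 7 gives coverage. If $\mathcal H$ supports no forest, apply Thm. 8 with $\epsilon=1/2$. The fitted class is then either empty or has error at least $1/2$.

**(b)** A wiring that supports $F$ has fan-out at least $\max_k|\sigma_F(k)|$, and the wiring $\{\sigma_F(k):k\in K\}$ attains this value. In the diagram design, $\sigma_F(k)=\mathrm{up}(k)$.

**(c)** Suppose that such a wiring exists. Its scopes are cliques, since copying a fair bit to two nonadjacent positions would violate (1). By (a), it supports a forest. In the recursion that builds this forest, a connected set $C$ stays within one part until one of its vertices is removed. That vertex lies above the rest of $C$, so it shares a scope with each of them and is universal in $B[C]$. This excludes induced four-vertex paths and four-cycles.

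Conversely, suppose that $B$ has neither. Then it has no induced bull, so by Lemma 15 every connected induced subgraph has a universal vertex. Removing such a vertex at each step makes every $\mathrm{up}(k)$ a clique. The clique wiring therefore covers, and its simulators have conforming response laws, as shown in App. A.4. □

### A.7 Single-Intervention Queries

*Proof of Proposition 10.* Let $\nu^*$ be the test law for the diagram design of $B$, using all connected sets of size at least two and $\gamma_q\le\epsilon$. It is a law on a finite product set $\Xi=\prod_j\Xi_j$. Call a law on $\Xi$ *local* if it can be generated with the $j$th coordinate a function of $(W_e)_{e\ni j}$, for independent finite roots indexed by $\mathcal H$.

By App. A.6, such coordinates, regarded as reports, admit no cube. The event in Lemma 12 has probability at most $\rho^{1/M}$ under the local law and at least $1-\rho$ under $\nu^*$. Every local law is therefore at total variation distance at least $1-\epsilon$ from $\nu^*$.

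The local laws form a compact set, by the following argument of Rosset et al. (2018). A local law is a mixture of its conditional laws given one root. By Carathéodory's theorem, that root can be reweighted onto at most $|\Xi|$ values without changing the law. Doing this for each root in turn shows that the local laws form a finite union of continuous images of products of simplices.

Choose a local law $\nu^0$ that minimizes $\Delta=D_{\rm TV}(\nu^0,\nu^*)$, so that $\Delta\ge1-\epsilon$. Put

$$\lambda(c)=\min\{\nu^0(c),\nu^*(c)\},\qquad G=\{c\in\Xi:\nu^*(c)>\lambda(c)\}.$$

The total mass of $\lambda$ is $1-\Delta$. For $\nu\in\{\nu^*,\nu^0\}$, define a model as follows.

1. Draw $\xi\sim\nu$, and set $X=1$ with probability $\lambda(\xi)/\nu(\xi)$.
2. Set $Z_j=\xi_j$ if $X=1$. If $X=0$, set $Z_j$ to a private uniform element of $\Xi_j$.
3. Set $Y=\mathbf 1\{\mathbf Z\in G\}$.

Both models have the same observational law, given by

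$$P^*(X=1,\mathbf Z=c)=\lambda(c),\qquad P^*(X=0,\mathbf Z=c)=\Delta/|\Xi| .$$

Let $\mathcal M^*$ be the model with $\nu=\nu^*$. It conforms by Lemma 11, because $X$ is adjacent to every $Z_j$ and $Y$ uses no randomness. The model with $\nu=\nu^0$ is an $\mathcal H^+$-simulator, because $X$ reads all the roots that generate $\xi$. So the fitted class is nonempty.

Now take any fitted $\mathcal H^+$-simulator. The root of $Y$ is independent of $\mathbf Z$, and $\mathbf Z$ has full support. Hence the response of $Y$ is almost surely the indicator of $G$. The vector $\zeta=\mathbf Z_{X=1}$ has a local law $\nu$, and

$$\nu(c)=\lambda(c)+P(\zeta=c,\ X=0).\tag{6}$$

Thus $\min\{\nu,\nu^*\}\ge\lambda$ pointwise. The mass of this minimum is $1-D_{\rm TV}(\nu,\nu^*)\le1-\Delta$, so the minimum equals $\lambda$. For $c\in G$, this forces $\nu(c)=\lambda(c)$. By (6), $P(\zeta\in G,\ X=0)=0$. Hence $Y_{X=1}=0$ almost surely on the event $X=0$.

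In $\mathcal M^*$, we have $P(\zeta=c,\ X=0)=\nu^*(c)-\lambda(c)$, which vanishes outside $G$. Hence $Y_{X=1}=1$ almost surely on the event $X=0$. This proves (a).

On the event $X=1$, every model has $Y_{X=1}=Y$. So $P(Y_{X=1}=1)$ equals $\lambda(G)$ in every fitted simulator and $\lambda(G)+\Delta$ in $\mathcal M^*$. This proves (b). □

## B Related Work

**Canonical and neural causal models.** The closest coverage results are those of Anonymous (2026), Zhang et al. (2022) and Xia et al. (2023). Tan et al. (2024) prove consistency results that allow continuous variables, and Zhu et al. (2026) improve the numerical estimation of discrete bounds. These results all assume independent roots in the true model. We take the masked Transformer and the notion of coverage from Anonymous (2026). Deducing sharpness from soundness and expressiveness follows Xia et al. (2023).

**Readings of a bidirected edge.** Zhao (2025) compares the independent-root and dependent-noise readings and notes that the first can allow strictly fewer observational laws. Fritz (2012) exhibits the gap on a four-vertex path by embedding Bell's scenario, and the chain of equalities in App. A.1 is a standard Bell argument.

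The four-vertex path and the four-cycle are the known obstructions to representing a bidirected graph by a directed one (Pearl & Wermuth, 1994). Evans (2023) relates equivalence with a latent-free model to the absence of inequality constraints. Cor. 9(c) should be read as a counterfactual form of these facts. For mutually independent factors, the need for a root common to all readers goes back to Steudel & Ay (2015); see also Evans (2016). To our knowledge, the criterion for arbitrary wirings and designs, the error bound (3) and the exact-fit classification in Thm. 4 are new.

**Finitely dependent processes.** On a path, the diagram design says that the noise is 1-dependent. Holroyd & Liggett (2016) construct a 1-dependent coloring that is not a block factor of independent variables for any window size. Cor. 9 gives the exact requirement on every finite graph. Becsi & Hoban (2026) show that, on trees, pairwise roots can reproduce all such laws if negative weights are allowed. Our roots are ordinary random variables and can be sampled.

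**Techniques.** A single constraint (4) is a multiparty version of the Popescu–Rohrlich correlation, of the kind studied by Barrett & Pironio (2005). The repeated squaring in Lemma 12 and the cancellation over a cube are familiar from multiparty communication complexity (Babai et al., 1992). Our proof imposes one constraint for every connected set, all on the same settings, and recovers the forest from nested minimal subcubes.
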